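# Datapoint selection by single-neuron autoencoders under cyclic and arbitrary mini-batch orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step-size mini-batch gradient descent for a single-neuron ReLU autoencoder on $m$ orthonormal inputs in $\mathbb R^n$. Ghosh, Frei, Ha and Yu conjectured that cyclic SGD converges to a single datapoint, and proved this for $m=n=2$ on part of the initialization space. We prove the conjecture for all $m\le n$, almost surely over the initialization, and in the same range of step-sizes. The result follows from a bound that holds for *every* sequence of mini-batches: from a random initialization, the squared lengths of the first $T$ steps sum to $O(m\log T)$. Consequently, with batch-size one, any order that visits the datapoints equally often selects one of them at an exponential rate. We also find the selection time up to logarithmic factors. With step-size $\eta$, every without-replacement order needs $\widetilde\Theta(m/\eta^2)$ epochs, whereas independent sampling needs only $\widetilde O(1/\eta^2)$.

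## 1. Introduction and Related Work

When a loss has many global minima, the optimizer decides which features are learned. Ghosh, Frei, Ha and Yu [3] exhibited this in a weight-tied autoencoder with one neuron and orthonormal data. Full-batch gradient descent ends at a mixture of datapoints. For two datapoints in the plane, cyclic SGD instead converges to the first datapoint, provided that this datapoint has the larger initial correlation [3, Theorem 4]. They conjectured that both SGD and cyclic SGD converge to a datapoint in every dimension [3, Conjecture 6].

The closest later result is their journal paper [4]. It proves almost sure convergence to a datapoint when the mini-batches are drawn *independently and uniformly*, using the transience of a random walk. That theorem gives no convergence time. For cyclic SGD, [4] retains the two-dimensional theorem and leaves the general case open. Recent work on the drift of SGD along the minima of linear autoencoders [8] concerns random batches in the limit of small step-size.

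In this work we use the randomness of the initialization in place of the randomness of the batches. We bound the movement of the iterates under every mini-batch order (Section 2.3). We deduce convergence to a datapoint for cyclic SGD, shuffle-once, random reshuffling and many other orders, and show that a null set of initializations must be excluded (Section 2.4). We then show that the order has a large effect on the time needed to select a datapoint (Section 2.5).

Our proof compares exponential growth of volume with the polynomial size of the reachable region. Cheung and Piliouras [1, 2] used this comparison for multiplicative weights in games. In our problem the full volume contracts, so we work with hypersurfaces and control them by an invariant cone, a standard device in hyperbolic dynamics [6]. We also use the monotonicity of the inverse update, an idea from the theory of competitive systems [5, 7]. The coordinate recursion and the norm bound $\|\boldsymbol w\|^2\le1+\eta/4$ come from [3, 4]. The new ingredient is a single cone that is invariant under all mini-batches and on which every step expands area.

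## 2. Main Results

### 2.1. Setting

Let $\boldsymbol a_1,\dots,\boldsymbol a_n$ be an orthonormal basis of $\mathbb R^n$ whose first $m$ vectors form the dataset. The model and the pointwise loss are
$$f(\boldsymbol x;\boldsymbol w)=\boldsymbol w\max(\langle\boldsymbol w,\boldsymbol x\rangle,0),\qquad \ell(\boldsymbol w;\boldsymbol x)=\tfrac12\|\boldsymbol x-f(\boldsymbol x;\boldsymbol w)\|^2 .$$
An *order* is a sequence of batches $\mathcal B(t)\subseteq[m]$ that does not depend on the initialization. The iterates are
$$\boldsymbol w(t+1)=\boldsymbol w(t)-\eta\sum_{i\in\mathcal B(t)}\nabla_{\boldsymbol w}\ell(\boldsymbol w(t);\boldsymbol a_i).$$
In the notation of [3], $\eta=\alpha/b$. We make the following assumption throughout.

**Assumption 1** *Either (a) $0<\eta\le1/5$, or (b) $0<\eta\le1/4$ and every batch has size one.*

These are the step-size ranges of [4] and of [3, Theorem 4], respectively.

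Let $S=\{i\in[m]:\langle\boldsymbol w(0),\boldsymbol a_i\rangle>0\}$. We call $\boldsymbol w(0)$ *admissible* if $\|\boldsymbol w(0)\|<1$, $S\neq\emptyset$, and $\langle\boldsymbol w(0),\boldsymbol a_i\rangle\ne0$ for all $i\in[n]$. We write $\overline{\boldsymbol w}=\boldsymbol w/\|\boldsymbol w\|$, and $\Pi_K$ for the projection onto $\operatorname{span}(\boldsymbol a_i:i\in K)$.

In quantitative statements $\boldsymbol w(0)\sim\mathcal N(0,\sigma^2\mathbf I_n/n)$ with $0<\sigma<1$. For fixed $\sigma$, this is admissible with probability at least $1-2^{-m}-\exp(-\Omega(n))$. A statement holds *with confidence $1-\delta$* if the probability that $\boldsymbol w(0)$ is admissible and the statement fails is at most $\delta\in(0,1)$. We put
$$L=\log\frac{2n}{\sigma\eta\delta}.$$
The letter $C$ denotes universal constants.

### 2.2. The mechanism on a toy example

Take $m=n=2$, a unit vector $\boldsymbol w$ with positive coordinates, and $x=\log(w_1^2/w_2^2)$. A step on either datapoint sends $x$ to a value $x'$ with
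$$\frac{\mathrm dx'}{\mathrm dx}=1+(2+O(\eta))\,\|\boldsymbol w'-\boldsymbol w\|^2 .$$
Thus any step that moves the neuron stretches the $x$-axis. On the other hand, $x$ travels a distance of only $O(T)$ in $T$ steps. This suggests that the squared step lengths sum to $O(\log T)$ for most starting points.

This calculation is only motivation. The norm does not remain equal to one, and its fluctuations affect the derivative at the same order as the stretching. Most of the proof is devoted to them.

### 2.3. Arbitrary Mini-batch Orders

Our first result places no condition on the order. It is proved in Appendix A.

**Theorem 2** *For every $1\le m\le n$ and every order, with confidence $1-\delta$,*
$$\sum_{t<T}\|\boldsymbol w(t+1)-\boldsymbol w(t)\|^2\le C\big(m\log(T+L)+L\big)\qquad\text{for all }T\ge1 .$$
*In particular, the sum is $O(\log T)$ for Lebesgue-almost every admissible initialization.*

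### 2.4. Cyclic Stochastic Gradient Descent and Other Balanced Orders

Call $i,j\in[m]$ *twins* if every batch contains both or neither. This is an equivalence relation.

**Definition 3** *An order is balanced if all indices appear with the same asymptotic frequency $\rho>0$ and, whenever $i$ and $j$ are not twins, the set $\{t:i\in\mathcal B(t),\ j\notin\mathcal B(t)\}$ has an asymptotic frequency $\rho_{ij}>0$.*

Necessarily $\rho_{ij}=\rho_{ji}$. The following is our main convergence theorem. It is proved in Appendix B.

**Theorem 4** *Let $1\le m\le n$ and let the order be balanced. For almost every admissible $\boldsymbol w(0)$ there is a class of twins $K$ that meets $S$ such that*
$$\boldsymbol w(t)\to\frac{\Pi_{K\cap S}\,\boldsymbol w(0)}{\|\Pi_{K\cap S}\,\boldsymbol w(0)\|}$$
*exponentially fast. Moreover, for $i\in K$ and $j\in S\setminus K$,*
$$\lim_{t\to\infty}\frac1t\log\langle\boldsymbol w(t),\boldsymbol a_j\rangle=\rho_{ij}\log(1-\eta^2).$$

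Full-batch gradient descent has one class, and the limit is the mixture found in [3]. Cycling through a fixed partition of the data selects one block. When distinct indices are never twins, the limit is a datapoint.

**Corollary 5** *For all $1\le m\le n$ and $\eta\le1/4$, cyclic SGD converges from almost every admissible initialization to $\boldsymbol a_i$ for some $i\in S$. The same holds for every order of batch-size one in which each index has frequency $1/m$.*

This proves the cyclic case of Conjecture 6 of [3], with the probability taken over the initialization. By Fubini's theorem, Theorem 4 also applies to random orders that are almost surely balanced. For example, random reshuffling selects a datapoint for every batch-size $b<m$ that divides $m$.

We say that an order of batch-size one is *without replacement* if each consecutive block of $m$ steps, called an *epoch*, is a permutation of $[m]$. The theorem of [4] on independent sampling needs no exceptional null set of admissible initializations. The next result shows that ours does, and that the hypothesis of balance cannot simply be dropped.

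**Proposition 6**

1. *For every fixed without-replacement order and every $S\subseteq[m]$ with $|S|\ge2$, there is an admissible initialization with this set $S$ from which the iterates converge to no datapoint.*
2. *For $m=n=2$ there is an order of batch-size one such that, from every admissible initialization with $S=\{1,2\}$, the iterates do not converge and the sum in Theorem 2 is $\Omega(\log T)$.*

### 2.5. Selection Time

The results of this section are proved in Appendix C. Let
$$\kappa=\max_{i\in S}\frac{\langle\boldsymbol w(0),\boldsymbol a_i\rangle^2}{\|\Pi_S\boldsymbol w(0)\|^2}.$$

**Theorem 7** *The following hold for every without-replacement order.*

1. *With confidence $1-\delta$ there is $i\in S$ such that, for all $\varepsilon\in(0,1)$,*
$$\|\boldsymbol w(t)-\boldsymbol a_i\|\le\varepsilon\quad\text{whenever}\quad\frac tm\ge\frac C{\eta^2}\Big(mL+\log\frac1\varepsilon\Big).$$
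2. *For every admissible initialization,*
$$\max_{i\in[m]}\langle\overline{\boldsymbol w}(t),\boldsymbol a_i\rangle\le\sqrt{21\kappa}\quad\text{whenever}\quad\frac tm\le\frac1{126\,\eta^2\kappa}.$$

Gaussian tail bounds give $\kappa=O(m^{-1}\log m)$ with probability $1-O(1/m)$. Hence the neuron stays nearly orthogonal to all datapoints in $S$ for $\Omega(m/(\eta^2\log m))$ epochs, and the two bounds match up to logarithmic factors. Independent sampling is much faster.

**Proposition 8** *Let the batches be independent uniform singletons and let $\varepsilon\in(0,1)$. With confidence $1-\delta$, over the initialization and the batches, there is $i\in S$ such that*
$$\langle\overline{\boldsymbol w}(t),\boldsymbol a_i\rangle\ge1-\varepsilon\quad\text{whenever}\quad\frac tm\ge\frac C{\eta^2}\Big(L+\log\frac1\varepsilon\Big).$$

## 3. Conclusion

Datapoint selection in this model does not require random batches. It occurs in every dimension under any balanced order that separates the datapoints. Independent sampling does make selection faster, by a factor of about $m$ over every without-replacement order.

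Three questions remain open. Unlike the two-dimensional theorem of [3], our argument does not identify which datapoint is selected. We have not determined the largest step-size for which selection occurs. There is also a logarithmic gap in Theorem 7.

## Appendix A. Proofs for Section 2.3

### A.1. Dynamics of Mini-batch Gradient Descent

Let $c_i=\langle\boldsymbol w,\boldsymbol a_i\rangle$ for $i\in S$, and collect the remaining directions in one coordinate $c_0=\|\boldsymbol w-\Pi_S\boldsymbol w\|$. Let $I=S\cup\{0\}$. If $|S|=n$, let $I=S$ and read all quantities with index $0$ as zero. Put $d=|I|\le m+1$.

A prime denotes the value after one step, and $B=\mathcal B(t)\cap S$. Define
$$u_i=c_i^2,\qquad N=\sum_{i\in I}u_i,\qquad p_i=\frac{u_i}N,\qquad e=N-1,\qquad v=2-N,$$
$$P=\sum_{i\in B}u_i,\qquad Q=N-P,\qquad q=\frac PN,\qquad h=q(1-q),$$
$$D=1-\eta P,\qquad A=D+\eta v,\qquad r=2\log(A/D).$$
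The letter $e$ never denotes Euler's number. Note that $Nv\le1$.

For $i\in S$ the gradient is $\nabla\ell(\boldsymbol w;\boldsymbol a_i)=c_i^2\boldsymbol w-vc_i\boldsymbol a_i$. Negatively correlated datapoints have zero gradient. Hence
$$c_i'=M_ic_i,\qquad M_i=\begin{cases}A,&i\in B,\\ D,&i\notin B.\end{cases}\tag{1}$$
Lemma 9 shows that $A,D>0$. So the correlations never change sign, and (1) holds at all times.

With
$$\nu=e/\eta,\qquad y=v^2-4\nu,\qquad\omega=(1-3e)P=q(v^2-4e^2),$$
expanding (1) gives
$$\|\boldsymbol w'-\boldsymbol w\|^2=\eta^2N(v^2h+4q^2e^2),\qquad e'=(1-4\eta P)e+\|\boldsymbol w'-\boldsymbol w\|^2,\tag{2}$$
$$N'=F(N,q):=N\big(qA^2+(1-q)D^2\big)=N+\eta^2P(y-\omega).\tag{3}$$

Let $N_*\in(1,1+\eta/4]$ be the root of $\eta(2-N)^2=4(N-1)$. Then $y\ge0$ for $N\le N_*$. Let $\Omega$ be the set of $c\in(0,\infty)^I$ with $N\le N_*$. In case (b) of Assumption 1, we also require $N+u_i<2$ for all $i$. The set $\Omega$ is convex and contains every admissible initialization.

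Fix $i_0\in I$ and let $x_i=\log(u_i/u_{i_0})$, so that $x\in\mathbb R^{d-1}$. The change of variables $(\log u_i)_{i\in I}\mapsto(x,\log N)$ preserves volume, and
$$x_i'=x_i+r\,\big(\mathbf 1_B(i)-\mathbf 1_B(i_0)\big).\tag{4}$$

We use the following three results, which are proved in Section A.3.

**Lemma 9** *Let $c\in\Omega$. Then $c'\in\Omega$ and $N'\ge\min(N,1)$. Moreover,*
$$\tfrac{47}{64}\le D\le1,\qquad\tfrac{31}{32}\le A\le\tfrac32,\qquad4\eta P<1,\qquad\eta\le r\le\min(4\eta,\log\tfrac94),$$
$$\|\boldsymbol w'-\boldsymbol w\|^2\le2\eta^2h+\eta P|e|,\qquad|e'|\le(1-3\eta P)|e|+2\eta^2h.\tag{5}$$

**Lemma 10** *On $\Omega$, the Jacobian determinant $\Delta$ of a step in the coordinates $(x,\log N)$ is positive. If $N<1$, then $\Delta\ge(1-4\eta P)^2$. If $c,\tilde c\in\Omega$ are updated with the same batch and $c'\ge\tilde c'$ coordinatewise, then $c\ge\tilde c$. In particular, each step is injective on $\Omega$.*

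For $\theta\in\mathbb R^I$ with $\sum_ip_i\theta_i=0$, consider the one-form
$$\Theta=\mathrm dN-\eta\sum_iu_i\theta_i\,\mathrm dx_i .$$
Its kernel is a tangent hyperplane on which $\mathrm dx$ gives linear coordinates. We call this hyperplane *good* if
$$-0.09\le\theta_i+2\nu\le0.9\qquad\text{for all }i\in I.\tag{6}$$

**Proposition 11** *There is a universal $\epsilon_0\in(0,1/150]$ with the following property. At any $c\in\Omega$ with $\nu\ge-\epsilon_0$, the differential of a step maps every good hyperplane onto a good hyperplane. In the coordinates $\mathrm dx$, the restricted map has determinant*
$$J\ge1+\eta^2h/200.$$

### A.2. Proof of Theorem 2

Let $\mathcal E$ be the event that $\langle\boldsymbol w(0),\boldsymbol a_i\rangle^2\ge\exp(-3L)$ for all $i\in[n]$. Bounding the Gaussian density gives
$$\Pr(\mathcal E^c)\le n^{3/2}\sigma^{-1}\exp(-3L/2)\le\delta/4 .$$

Condition on $S$. The variables $u_i(0)$ are then independent scaled chi-squares. By Stirling's inequality, the density of $\log\chi^2(k)$ is at most
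$$(k/2)^{k/2}\exp(-k/2)/\Gamma(k/2)\le\sqrt{k/(4\pi)}.$$
Only $u_0$ can have more than one degree of freedom. Hence $(x(0),\log N_0)$ has density at most $\sqrt n$.

Let $\tau\le\infty$ be the first time at which $N_t\ge1-\epsilon_0\eta$. By Lemma 9, this inequality then holds forever. Fix integers $0\le t_0<T$, write $H(t_0,T)=\sum_{t_0\le t<T}h_t$, and define on $\{N_0<1\}$ the smooth map
$$\Xi:(x(0),\log N_0)\longmapsto(x(T),\log N_{t_0}).$$

*The map $\Xi$ is injective.* Suppose that two trajectories have the same image. Their states at time $T$ are proportional, and hence ordered coordinatewise. By Lemma 10, their states at time $t_0$ are also ordered. These states have the same norm, so they are equal. Since each step is injective, the initial states are equal.

*The Jacobian of $\Xi$ on $\{\tau=t_0\}$.* Suppose that $t_0\ge1$. By (2), $1-N_{t+1}\le(1-4\eta P_t)(1-N_t)$. Therefore
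$$\prod_{t\le t_0-2}(1-4\eta P_t)\ge1-N_{t_0-1}>\epsilon_0\eta.$$
Also $1-4\eta P_{t_0-1}\ge1-N_{t_0-1}>\epsilon_0\eta$. Lemma 10 now gives $\prod_{t<t_0}\Delta_t\ge(\epsilon_0\eta)^4$, which also holds for $t_0=0$.

At time $t_0$ the hyperplane $\mathrm dN=0$ is good, because $\theta=0$ and $-\epsilon_0\le\nu\le1/4$. Apply Proposition 11 to its successive images. At fixed $N_{t_0}$, the determinant of $\partial x(T)/\partial x(t_0)$ is $\prod_{t_0\le t<T}J_t$. Thus
$$\det\mathrm D\Xi\ge(\epsilon_0\eta)^4\exp\big(\eta^2H(t_0,T)/400\big).$$

*Comparison of volumes.* On $\mathcal E\cap\{N_0<1,\tau=t_0\}$, we have $|x_i(T)|\le3L+T$ by (4), and $|\log N_{t_0}|\le1$. The image of this set therefore has volume at most $(6L+2T)^d$. By the change of variables formula,
$$\mathbb E\Big[\mathbf 1_{\mathcal E\cap\{N_0<1,\,\tau=t_0\}}\exp\big(\eta^2H(t_0,T)/400\big)\,\Big|\,S\Big]\le\sqrt n\,(\epsilon_0\eta)^{-4}(6L+2T)^d .$$
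Apply Markov's inequality with failure probability $\delta/(4T^3)$. These probabilities sum to less than $\delta/2$ over all pairs $t_0<T$. Hence, with confidence $1-\delta$, the event $\mathcal E$ holds and
$$\eta^2H(\tau,T)\le C\big(m\log(T+L)+L\big)\qquad\text{for all }T>\tau.\tag{7}$$

*Step lengths.* For $t<\tau$, (2) gives $\|\boldsymbol w(t+1)-\boldsymbol w(t)\|^2\le N_{t+1}-N_t$. These steps contribute at most $17/16$ in total. Summing the second inequality of (5) gives
$$3\sum_{\tau\le t<T}\eta P_t|e_t|\le1+2\eta^2H(\tau,T).$$
By the first inequality of (5), the steps from time $\tau$ on contribute at most $1+3\eta^2H(\tau,T)$. Together with (7), this proves the bound. Letting $\delta\to0$ gives the almost everywhere statement. ■

### A.3. Auxiliary Results

**Proof of Lemma 9.** The bounds on $A$ and $D$ follow from $0\le P\le N\le17/16$. We have $A/D=1+\eta v/D$ and
$$\tfrac{15}{16}\le\frac vD\le\frac{2-N}{1-N/4}\le2,$$
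which gives the bounds on $r$. In case (a), $4\eta P\le0.84$. In case (b), $2P\le N+P<2$. So $4\eta P<1$ in both cases, and (2) gives $N'\ge\min(N,1)$. The inequalities (5) follow from (2), since $Nv^2\le2$ and $4\eta q|e|\le1$.

Next we show that $N'\le N_*$. With $v_*=2-N_*$, we have $\eta y=(N_*-N)(4+\eta(v+v_*))$. By (3),
$$N_*-N'=(\eta P)^2(1-3e)-(N_*-N)Z,\qquad Z=\eta P\big(4+\eta(v+v_*)\big)-1 .$$
If $Z\le0$, we are done. Otherwise $\eta P>1/4.75>0.21$, so the first term exceeds $0.03$. Also $Z\le e+N(v+1)/16\le e+0.13$. Hence
$$(N_*-N)Z\le(\tfrac1{16}-e)(e+0.13)<0.01 .$$

It remains to check the additional constraint in case (b). We may assume that $B=\{i\}$, since otherwise the step is the identity. Let $g=2-N-P$, so that $0<g\le2(1-P)$ and $A=1+\eta g$. Then
$$2-N'-u_i'\ge g-2P(A^2-1)=g(1-4\eta P-2\eta^2Pg)\ge g(1-P)(1-P/4)>0 .$$
Now let $j\ne i$. If $u_j<15/16$, then $N'+u_j'<2$ because $u_j'\le u_j$. Otherwise $Q\ge u_j\ge15/16$ and $v\le17/16$. Then $A^2-1\le2.5\eta$ and $1-D^2\ge1.75\eta P$, so
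$$(N'+u_j')-(N+u_j)=P(A^2-1)-(Q+u_j)(1-D^2)\le0.\qquad■$$

**Proof of Lemma 10.** Assume $B\neq\emptyset$, since otherwise the step is the identity. Let $c_B$ be $c$ with its entries outside $B$ set to zero. Differentiating (1) gives
$$G:=\frac{\partial c'}{\partial c}=\operatorname{diag}(M_i)-2\eta\,(c\,c_B^\top+c_Bc^\top).$$
This matrix is symmetric with nonpositive off-diagonal entries. On the plane spanned by the unit vectors along $c_B$ and $c-c_B$, it acts as
$$\begin{pmatrix}A-4\eta P&-2\eta\sqrt{PQ}\\-2\eta\sqrt{PQ}&D\end{pmatrix}.$$
If $Q=0$, only the first entry is present. The remaining eigenvalues are $A$ on vectors supported in $B$ and $D$ on vectors supported outside $B$. In logarithmic coordinates we obtain
$$\Delta=\frac{\det G}{\prod_iM_i}=\frac{D(A-4\eta P)-4\eta^2PQ}{AD}.$$

In case (a), $D(A-4\eta P)\ge0.79\,(0.98-0.84)>0.11$, while $4\eta^2PQ\le\eta^2N^2<0.05$. In case (b), $A>1$ and $Q<2(1-P)$. Then $D(A-4\eta P)\ge\frac34(1-P)$, while $4\eta^2PQ<\frac12(1-P)$. In both cases $\Delta>0$, and $G$ is positive definite.

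If $N<1$, then $A\ge1$, $\eta/D\le1/3$ and $Q\le1-4\eta P$. Hence
$$\Delta\ge1-4\eta P-\tfrac43\eta PQ\ge(1-4\eta P)^2 .$$

Finally, $c'-\tilde c'=\overline G(c-\tilde c)$, where $\overline G$ is the average of $G$ along a segment in the convex set $\Omega$. The matrix $\overline G$ is positive definite with nonpositive off-diagonal entries. For large $\lambda$, the matrix $\mathbf I-\overline G/\lambda$ is thus entrywise nonnegative with spectral radius below one. Its Neumann series shows that $\overline G^{-1}$ is entrywise nonnegative, which proves the claim about ordered states. ■

**Proof of Proposition 11.** Take $\epsilon_0$ from Lemma 12 below. As functions of $(N,q)$, the quantities $r$ and $F$ have partial derivatives
$$r_q=\frac{2\eta^2Nv}{AD},\qquad r_N=-\frac{2\eta(1-2\eta q)}{AD},\qquad F_q=\eta^2N(y-2\omega),$$
$$F_N=qA^2+(1-q)D^2-2\eta P\big[(1+q)A+(1-q)D\big].$$
Expanding gives $F_N=D^2-\eta q\,k_{\rm out}=A^2-\eta\,k_{\rm in}$, where
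$$\begin{aligned}k_{\rm out}&=(1+3e)(2+\eta v)-8\eta Pe,\\ k_{\rm in}&=q\,k_{\rm out}+v(A+D)=(1-q)v(2+\eta v-4\eta P)+4AP.\end{aligned}\tag{8}$$

*The determinant.* Let $\theta$ satisfy (6). Define $s$ by $\sum_{i\in B}p_i\theta_i=hs$, with $s=0$ if $h=0$. We have $\mathrm dq=\sum_ip_i(\mathbf 1_B(i)-q)\,\mathrm dx_i$. By (4), the map $\mathrm dx\mapsto\mathrm dx'$ on $\ker\Theta$ is a rank-one perturbation of the identity. Its determinant is
$$J=1+h(r_q+\eta Ns\,r_N)=1+\frac{2\eta^2Nh}{AD}\big[v-(1-2\eta q)s\big].$$
If $h>0$, the $p$-weighted averages of $\theta$ on $B$ and on $I\setminus B$ are $(1-q)s$ and $-qs$. By (6), $|s|\le1$ and
$$(1-2\eta q)s=(1-q)s+(1-2\eta)qs\le(0.9-2\nu)+(1-2\eta)(0.09+2\nu)\le0.99-4e .$$
The bracket in $J$ is therefore at least $0.01+3e\ge1/200$. Since $2N\ge AD$, we get $J\ge1+\eta^2h/200$.

*The image hyperplane.* Define
$$\gamma=\frac{N\,[sF_N+\eta(y-2\omega)]}{JAD},\qquad g=\eta hAD\gamma=\frac{h(\eta NsF_N+F_q)}J,$$
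$$\mu=F_N-g\,r_N=F_N+2\eta^2h(1-2\eta q)\gamma,$$
$$\beta=\frac{g\,r_q-F_q}{\eta N}=\eta(2\omega-y)+2\eta^2hv\gamma,$$
and set
$$\theta_i'=\frac{\mu\theta_i+\beta\,(q-\mathbf 1_B(i))}{M_i^2}.$$
Then $\sum_iu_i'\theta_i'=0$, and
$$\eta\sum_{i\in B}u_i'\theta_i'=\eta Nh(\mu s-\beta)=gJ-g(J-1)=g .$$
By (3) and (4), the pullback of the form $\Theta'$ defined by $\theta'$ is
$$(F_N-g\,r_N)\,\mathrm dN+(F_q+\eta N\beta-g\,r_q)\,\mathrm dq-\eta\mu\sum_iu_i\theta_i\,\mathrm dx_i=\mu\Theta .$$
So $\ker\Theta$ is mapped onto $\ker\Theta'$.

The basis $(\mathrm dx,\Theta/N)$ differs from $(\mathrm dx,\mathrm d\log N)$ by a matrix of determinant one. In this basis and its primed counterpart, the differential is block triangular. Hence $\Delta=J\mu N/N'$, and Lemma 10 gives $\mu>0$.

*The image is good.* By (3), $\nu'=\nu+\eta P(y-\omega)$. For every real $z$, substitution gives
$$M_i^2\big[(\theta_i'+2\nu')-(z+2\nu)\big]=\mu(\theta_i-z)+\begin{cases}\eta\,E_{\rm in}(z),&i\in B,\\ \eta q\,E_{\rm out}(z),&i\notin B,\end{cases}\tag{9}$$
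where
$$E_{\rm out}(z)=-k_{\rm out}z+y+2(1-D^2N)(\omega-y)+2\eta\gamma(1-q)\big[(1-2\eta q)z+vq\big],$$
$$E_{\rm in}(z)=-k_{\rm in}z+(1-q)(y-2\omega)+2A^2P(y-\omega)+2\eta\gamma h\big[(1-2\eta q)z-v(1-q)\big].$$
Condition (6) says that $z_-\le\theta_i\le z_+$, where
$$z_-=-0.09-2\nu,\qquad z_+=0.9-2\nu .$$
Since $|s|\le1$ and $J\ge1$, the first claim of Lemma 12 gives $|\gamma|\le1.1$. Its other claims show that the right side of (9) is nonpositive at $z=z_+$ and nonnegative at $z=z_-$. Thus $\theta'$ satisfies (6) at the new point. ■

### A.4. Technical Lemma

Regard $e=\eta\nu$, and the other scalar quantities below, as polynomials in independent variables $(\eta,q,\nu,\gamma)$. Let $\mathcal K_\epsilon$ be the compact set defined by
$$0\le\eta\le\tfrac14,\qquad0\le q\le1,\qquad-\epsilon\le\nu\le\tfrac14,\qquad y\ge0,\qquad|\gamma|\le1.1 .$$

**Lemma 12** *There is $\epsilon_0\in(0,1/150]$ such that, on $\mathcal K_{\epsilon_0}$,*
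$$N\big(|F_N|+\eta|y-2\omega|\big)<1.1\,AD,$$
$$E_{\rm out}(z_+)<0<E_{\rm out}(z_-),\qquad E_{\rm in}(z_+)<0<E_{\rm in}(z_-).$$

**Proof** These are strict inequalities between continuous functions, and the compact sets $\mathcal K_\epsilon$ decrease to $\mathcal K_0$. It therefore suffices to prove them on $\mathcal K_0$. There,
$$0\le e\le\tfrac1{16},\qquad\eta v\ge\eta v^2\ge4e,\qquad D\ge\tfrac{47}{64},\qquad\tfrac{31}{32}\le A\le\tfrac54,$$
$$0\le y\le v^2\le1,\qquad0.86\,q\le\omega\le qv^2,\qquad2\eta|\gamma|\le0.55 .$$
Also $z_+\in[0.4,0.9]$ and $z_-\in[-0.59,-0.09]$. From $y-\omega=(1-q)v^2+4qe^2-4\nu$ and $v^2\ge4\nu$, we get
$$-4\nu q\le(1-q)v^2-4\nu\le y-\omega\le(1-q)v^2.\tag{10}$$
From (8) and $v(2+\eta v)\ge2$, we get
$$2+7e\le k_{\rm out}\le2.68,\qquad k_{\rm in}\ge2+1.5q .$$

**The first claim.** We have $|y-2\omega|\le\max(v,2q)$. If $F_N\ge0$, then $F_N\le D^2-2\eta q$ gives
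$$|F_N|+\eta|y-2\omega|\le D^2+\eta\max(v-2q,0)\le D^2+\eta vD=AD .$$
If $F_N<0$, then $|F_N|\le0.67-D^2<0.14$. The left side is then below $0.64<AD$. In both cases the claim follows from $N<1.1$.

**The bounds on $E_{\rm out}$.** The last term of $E_{\rm out}(z_\pm)$ has absolute value at most $0.55(1-q^2)$. Let $X=2(1-D^2N)(\omega-y)$, and note that $-e\le1-D^2N\le2\eta P$.

- If $1-D^2N\ge0$, then (10) gives $-\frac14\le X\le16eNq^2\le17eq^2$.
- If $1-D^2N<0$, then $|X|\le2e\le\frac18$.

We have $-k_{\rm out}z_++y\le v^2-1.8-2.8e$. In the first case,
$$E_{\rm out}(z_+)\le v^2-1.8-2.8e+\max(17e,0.55)<0,$$
because $v^2+14.2e=1+12.2e+e^2<1.77$. In the second case, $E_{\rm out}(z_+)\le1-1.8+0.55<0$.

Similarly, $-k_{\rm out}z_-+y\ge v^2+0.18>1.05$. Hence in both cases
$$E_{\rm out}(z_-)\ge1.05-0.25-0.55>0.$$

**The upper bound on $E_{\rm in}$.** We use $k_{\rm in}\ge2$, $\omega\ge0.86q$, (10) and $h\le1/4$:
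$$E_{\rm in}(z_+)\le(-2z_++y)+\big(-1.72+\tfrac{25}8+0.55\cdot1.9\big)h\le-0.8+2.45h<0 .$$

**The lower bound on $E_{\rm in}$.** The last term of $E_{\rm in}(z_-)$ is at least $-0.55\cdot1.59\,h\ge-0.875h$. Using $\omega\le qv^2$,
$$E_{\rm in}(z_-)\ge0.09\,k_{\rm in}+2\nu\big[k_{\rm in}-2(1-q)-4A^2P\big]+(1-q)v^2(1-2q+2A^2P)-0.875h .$$
The second formula for $k_{\rm in}$ in (8) gives $k_{\rm in}\ge2(1-q)-h+4AP$. Since $A-1=\eta(v-P)\le\eta v(1-q)$, we also have $4A^2P\le4AP+\frac54h$. So the bracket is at least $-\frac94h$.

Next, $A^2N\ge0.93$ gives $v^2(1-2q+2A^2P)\ge0.75$. As $2\nu\le\frac12$, we conclude that
$$E_{\rm in}(z_-)\ge0.09(2+1.5q)+0.75(1-q)-2h=2q^2-2.615\,q+0.93 .$$
This quadratic has negative discriminant, so it is positive. ■

## Appendix B. Proofs for Section 2.4

### B.1. Proof of Theorem 4

By Theorem 2, (2) and $N_t\ge N_0$, almost every admissible initialization satisfies
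$$\sum_{t<T}h_t\le C_0\log T\qquad\text{for all }T\ge2,\tag{11}$$
with $C_0$ depending on the initialization. Fix such an initialization. The rest of the proof is deterministic.

Twins in $S$ keep a constant ratio by (1). We merge each class into one coordinate by adding its values $u_i$. This leaves $N$, $P$, $h$, $r$ and the form of (1) unchanged. We continue to write $I$ and $d$ for the merged index set and its size.

*Drift near a vertex.* At $N=1$, the value of $r$ is $r_1=-2\log(1-\eta)$ for $q=1$, and $r_0=2\log(1+\eta)<r_1$ for $q=0$. Put $\rho_{i0}=\rho$ and $\rho_{0i}=0$. For $i\neq0$ and $j\ne i$, define
$$\chi_{ij}=\rho_{ij}r_1-\rho_{ji}r_0>0.$$
Choose $\chi>0$ with $3\chi\le\chi_{ij}$ for all such pairs. Let
$$U_i=\{p_i\ge1-\zeta,\ |e|\le\zeta\}.$$
Choose $\zeta\in(0,1/4)$ so small that, on $U_i$, the value of $r$ is within $\chi/2$ of $r_1$ if $i\in B$ and within $\chi/2$ of $r_0$ otherwise. If the trajectory lies in $U_i$ during $[t_1,t)$, then counting batches gives
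$$\log\frac{u_i(t)}{u_j(t)}\ge2\chi(t-t_1)-o(t)\qquad(j\ne i).\tag{12}$$
The error term is uniform in $t_1<t$.

*Finding a quiet interval.* Choose $\xi>0$ with $4d^2\xi<\min(\zeta,1-p_0(0))$, and then $\lambda>1$ with $2C_0\log\lambda<\xi$. Let $t_0,t_1,t_2$ be the ceilings of $\lambda^{2k},\lambda^{2k+1},\lambda^{2k+2}$. By (11), there are arbitrarily large $k$ with
$$\sum_{t_0\le t<t_2}h_t\le\xi.$$
Take such a $k$, large enough for the estimates below.

One step satisfies $|p_j'-p_j|\le|q'-q|\le(\exp(r)-1)h\le2h$. So each $p_j$ varies by at most $2\xi$ on $[t_0,t_2]$. Let $i$ maximize $p_i(t_0)$. Then $p_i\ge1/(2d)$ throughout this interval.

For each $j\ne i$, balance provides a step in $[t_0,t_2)$ whose batch contains exactly one of $i$ and $j$. At that step $p_ip_j\le h\le\xi$. It follows that $p_j\le4d\xi$, and hence $1-p_i\le4d^2\xi$, throughout $[t_0,t_2]$. Since $p_0$ is nonincreasing, $i\neq0$.

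The number of steps in $[t_0,t_1)$ that contain $i$ tends to infinity with $k$, and each has $P\ge N_0/2$. By (5), $|e_t|\le\zeta/2$ on $[t_1,t_2]$. So the trajectory lies in $U_i$ on $[t_1,t_2]$.

*The trajectory stays in $U_i$.* Suppose that it lies in $U_i$ during $[t_1,t)$, where $t\ge t_2$. Put $\chi'=\chi(1-1/\lambda)$. By (12), for every $t'\in[t_2,t]$,
$$h_{t'}\le1-p_i(t')\le d\exp(-\chi't')\le\zeta .$$
By (5),
$$|e_t|\le\zeta/2+\sum_{t'\ge t_2}d\exp(-\chi't')\le\zeta.$$
So the trajectory lies in $U_i$ at time $t$, and by induction at all later times.

Thus $1-p_i(t)$ and $h_t$ decay exponentially. A positive fraction of the steps in $[t/2,t)$ contain $i$, so (5) shows that $|e_t|$ also decays exponentially. This proves exponential convergence to the stated limit.

Finally, $r_t$ tends to $r_1$ along the steps that contain $i$, and to $r_0$ along the other steps. For $j\neq i,0$, we therefore have
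$$t^{-1}\log u_j(t)\to-\chi_{ij}=2\rho_{ij}\log(1-\eta^2).\qquad■$$

Corollary 5 follows because its orders are balanced, with $\rho=\rho_{ij}=1/m$ and no distinct twins.

### B.2. Proof of Proposition 6

*Part 1.* Fix signs for all $n$ correlations that are consistent with $S$. The admissible initializations with these signs form a connected open set $O$. For $i\in S$, let $O_i\subseteq O$ be the set from which $\boldsymbol w(t)\to\boldsymbol a_i$.

By Lemma 13 below, a point belongs to $O_i$ exactly when some epoch starts with $\nu>-\epsilon_0$ and $Y_i<1/100$. Hence $O_i$ is open, and it contains the points of $O$ near $\boldsymbol a_i$. Two or more disjoint nonempty open sets cannot cover $O$. Convergence to $\boldsymbol a_j$ with $j\notin S$ is impossible because signs are preserved.

*Part 2.* Use consecutive blocks of lengths $10^k$, $k\ge0$, which repeat the first and the second datapoint in turn. Block $k$ moves $x=\log(u_1/u_2)$ by at least $\eta10^k$. All earlier blocks together move it by at most $\frac49\eta10^k$. So $x$ oscillates without bound in both directions, and the iterates do not converge.

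Since $r<1$, each sufficiently late block contains a step with $|x|\le1$. At that step $h\ge1/6$, and (2) gives $\|\boldsymbol w'-\boldsymbol w\|^2\ge\eta^2N_0/8$. There are $\Omega(\log T)$ such blocks before time $T$. ■

### B.3. Auxiliary Results

For $i\in S$, let $Y_i=\sum_{j\in I\setminus\{i\}}u_j/u_i$.

**Lemma 13** *Let the order be without replacement. Suppose that an epoch starts with $\nu\ge-\epsilon_0$ and $Y_i\le1/100$. Then, for every $k\ge0$, throughout the epoch that starts $km$ steps later,*
$$\|\boldsymbol w-\boldsymbol a_i\|\le3\exp(-k\eta^2/4).$$

**Proof** Within an epoch, $u_j/u_i$ increases only at the step on $j$, and by a factor of at most $9/4$. Thus $Y_i\le0.0225$ throughout the first epoch. It follows that $P\ge0.96$ at the step on $i$, and $P\le0.03$ at the other steps. At these two kinds of step, respectively,
$$\frac vD\ge(1-\tfrac\eta4)(1+0.96\eta)\ge1+0.65\eta,\qquad\frac vD\le\frac{1+0.01\eta}{1-0.03\eta}\le1+0.05\eta .$$
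Since $A/D=1+\eta v/D$, the epoch multiplies each ratio $u_j/u_i$, $j\ne i$, by at most
$$\Big(\frac{1+\eta+0.05\eta^2}{1+\eta+0.65\eta^2}\Big)^2\le\exp(-\eta^2/2).$$
By induction, $Y_i\le\exp(-k\eta^2/2)/100$ after $k$ epochs.

Suppose that an epoch starts with $Y_i=Y$. The step on $i$ has $h\le\frac94Y$. The step on $j\neq i$ has $h\le u_j/u_i$, and this ratio is then at most its value at the start of the epoch. So $h$ sums to at most $4Y$ over the epoch.

By (5), the epoch replaces $|e|$ by at most $(1-2\eta)|e|+8\eta^2Y$. By induction, $|e|\le\exp(-k\eta^2/2)$ after $k$ epochs, and $|e|\le2\exp(-k\eta^2/2)$ during the following epoch. The claim follows from
$$\|\boldsymbol w-\boldsymbol a_i\|\le|e|+\sqrt{2(1-p_i)}\le|e|+\sqrt{2Y_i}.\qquad■$$

## Appendix C. Proofs for Section 2.5

### C.1. Proof of Theorem 7

*Upper bound.* Work on the event of Section A.2 on which $\mathcal E$ and (7) hold. By Lemma 14 below, we have $\nu\ge-\epsilon_0$ and $p_0\le1/2$ from epoch $k_0=\lceil CL/\eta\rceil$ on.

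Suppose that such an epoch starts with $Y_j>1/100$ for all $j\in S$, so that $1-p_j>1/101$. Up to a common factor, each $u_j$ is multiplied during the epoch by a number in $[1,9/4]$. Hence $p_j$ and $1-p_j$ remain at least $4/9$ times their starting values. In terms of these starting values,
$$\sum_{\text{epoch}}h\ge\frac{16}{81}\sum_{j\in S}p_j(1-p_j)>\frac1{1100}.$$
If this happens for all the epochs $k_0,\dots,k-1$, then (7) gives
$$\eta^2(k-k_0)\le C\big(m\log(mk+L)+L\big).$$
This fails for $k=\lceil C'mL/\eta^2\rceil$ when $C'$ is a large enough universal constant. So some earlier epoch satisfies the hypotheses of Lemma 13, which completes the proof.

*Lower bound.* Call $u_i/\sum_{j\in S}u_j$ the *share* of $i\in S$. We show by induction that all shares are at most $9\kappa$ at the start of epoch $k$, for every $k\le1/(126\eta^2\kappa)$. This is clear for $k=0$. Assume it for the epochs before $k$.

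Within an epoch, the share of $j$ cannot increase before the step on $j$. Each of the first $k$ epochs therefore satisfies
$$\max P\le10\kappa,\qquad\sum P\le\tfrac{17}{16},\qquad\sum P^2\le11\kappa .$$
By (3) and $y\ge0$, we have $N'-N\ge-4\eta^2P^2$. So the total variation of $N$ over these epochs is at most $\frac{17}{16}+88\eta^2k\kappa$.

Now regard $r$ as a function of $(N,P)$ on $0\le P\le N\le17/16$. Its partial derivatives satisfy
$$|\partial_Nr|=\frac{2\eta}A\le3\eta,\qquad|\partial_Pr|=\frac{2\eta^2v}{AD}\le6\eta^2.$$
For $i,j\in S$, an epoch changes $\log(u_i/u_j)$ by the difference of two of its values of $r$. The total change over $k$ epochs is thus at most
$$3\eta\big(\tfrac{17}{16}+88\eta^2k\kappa\big)+60\eta^2k\kappa\le0.8+126\eta^2k\kappa\le1.8 .$$
Since $\exp(1.8)<9$, the induction is complete.

During each of these epochs all shares are at most $\frac94\cdot9\kappa<21\kappa$. Datapoints outside $S$ have negative correlation with $\boldsymbol w$. This proves the claim. ■

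### C.2. Proof of Proposition 8

Let $t_1=\lceil Cm\eta^{-1}(L+\log(1/\varepsilon))\rceil$. By a Chernoff bound, the smallest index in $S$ appears at least $t_1/(2m)$ times before $t_1$, except with probability $\delta/4$. On this event and $\mathcal E$, Lemma 14 gives
$$\max(u_0,1-N)\le\eta\varepsilon/36\qquad\text{for all }t\ge t_1 .$$

Let $i\ne j$ belong to $S$. Conditionally on the past,
$$\mathbb EM_i=\mathbb EM_j=1+\frac\eta m\big(u_0+2(1-N)\big)\le1+\frac{\eta^2}{12m}.$$
With probability $2/m$ one of $i,j$ is sampled, and then
$$(\sqrt{M_i}-\sqrt{M_j})^2\ge\frac{\eta^2v^2}{2(A+D)}\ge\frac{\eta^2}6.$$
The identity $2\sqrt{M_iM_j}=M_i+M_j-(\sqrt{M_i}-\sqrt{M_j})^2$ therefore gives $\mathbb E\sqrt{M_iM_j}\le1-\eta^2/(12m)$.

Let $V=\sum_{i<j}\sqrt{c_ic_j}\le m^2$, where the sum is over $S$. Then $V_t\exp(\eta^2(t-t_1)/(12m))$ is a nonnegative supermartingale for $t\ge t_1$. By the maximal inequality, it stays below $2m^2/\delta$ except with probability $\delta/2$. On this event, $V_t\le\varepsilon/(10m)$ for all $t$ in the stated range.

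Every coordinate in $S$ other than the largest is at most $V_t$. So the largest coordinate $i$ satisfies
$$1-p_i\le\frac{u_0+mV_t^2}N\le\frac\varepsilon{50}.$$
The index $i$ cannot change, because one step changes any ratio $u_j/u_i$ by a factor of at most $9/4$. Finally, $\langle\overline{\boldsymbol w},\boldsymbol a_i\rangle=\sqrt{p_i}\ge1-\varepsilon$. ■

### C.3. Auxiliary Results

**Lemma 14** *If $i\in S$ belongs to at least $k$ of the batches before time $t$, then*
$$\max\big(u_0(t),\,1-N_t\big)\le\frac{2\exp(-\eta k)}{u_i(0)}.$$

**Proof** Let $W=\prod_{t'<t}D_{t'}^2$. By (1) and $r\ge\eta$, we have $2\ge u_i(t)\ge u_i(0)\,W\exp(\eta k)$. Also $u_0(t)=u_0(0)W\le W$. Finally, (2) and $0<1-4\eta P\le D^2$ give $1-N_t\le W$. ■
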